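\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[body={16cm,24cm}, top=3cm]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\begin{document}
\title{No finite array in three-dimensional free space identifies every finite set of sources from TDOA or cross-correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse methods locate many sources from the time differences of arrival (TDOA) at a few receivers, and a count of equations suggests that one well-placed array should identify any finite number of sources. We prove that this is false in $\R^d$ for every $d\ge 3$. For every finite array, every nonempty open region contains two disjoint finite sets of sources which each pair of receivers sees at exactly the same pairs of distances. The two sets have the same TDOA lists. If the sources are uncorrelated with equal spectra and the medium is homogeneous and isotropic, they also have the same cross-correlations, and for independent Gaussian sources the whole recording has the same law. The number of sources is bounded in terms of the number of receivers alone, although our bound is of tower type. In the plane the answer changes: for the two-dimensional wave equation, or under power-law absorption, the cross-spectra of three non-collinear receivers determine any finite number of uncorrelated sources with a known common spectrum. Under power-law absorption, four non-coplanar receivers in space determine independent white sources with nonzero third cumulants from third-order spectra. The planar problem with delays alone remains open.
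\end{abstract}
\textbf{keywords:} multiple source location, TDOA, cross-correlation, identifiability, sparse recovery

\section{Introduction}
The multiple source location problem asks for a finite set $X\subset\R^d$ of emitters, given the signals recorded at known, distinct points $a_1,\dots,a_m$. Write $r_j(x)=|x-a_j|$ and take the wave speed to be one. Correlating the signals at receivers $i$ and $j$ gives the TDOA list
\begin{equation}\label{eq:list}
L_{ij}(X)=\text{the multiset of the numbers } r_i(x)-r_j(x),\quad x\in X .
\end{equation}
The entries are unlabelled, so we do not know which entries of two different lists come from the same source.

Jamali-Rad and Leus \cite{JL} treated this problem as one of sparse recovery. Wang, Zhou, Wang and Ren \cite{WZWR} encode the lists $L_{j1}$ by their power sums and minimize a logarithmic penalty on a movable grid. Their planar simulations use far fewer than three receivers per source. Every new source adds an entry to every list, so the data grow at the same rate as the unknowns. This raises the following question.
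\begin{center}
\emph{Is there one finite array that identifies every finite set of sources?}
\end{center}

A count of equations suggests that there is. Two sets of $K$ points in $\R^3$ have $6K$ coordinates. Equality of the lists $L_{j1}$ imposes $(m-1)K$ equations on them, and equality of all the lists imposes $\binom m2K$ equations. For $m\ge8$ both systems are overdetermined for every $K$. We prove that the answer is nevertheless no, for every $m$ and every placement of the receivers.

\subsection{Ghost sources and the number of receivers}
A false configuration that fits the data is called a ghost. The known guarantees against all ghosts let the array grow with $K$. For unlabelled ranges in the plane, Shi, Liu, Zhang and Cui \cite{SLZC} use $2K+1$ sensors in general position. Ji and Liu \cite{JiLiu} use $2K+1$ directions in general position for multi-frequency far fields in $\R^3$. For weighted ranges in $\R^d$, Jin and Zhou \cite{JZ} prove that $dK+1$ is the least number for which every array in general position works. Their lower bound uses one special array, and they point out that it does not exclude better arrays. Both \cite{SLZC} and \cite{JZ} also show that a small fixed array identifies almost every configuration. The matching of arrival times with unknown emission times is studied in \cite{BK}. For correlation data, uniqueness theorems for general source powers are known when the receivers fill a piece of a surface \cite{HRS}.

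An obstruction for every finite design is classical in discrete tomography. For any finite set of directions, the even and odd vertices of a projected cube have the same X-rays; see \cite{MPS,AL}. That construction works because translations commute. The motions that a pair of receivers cannot detect are the rotations about its baseline and the reflections in planes through the baseline. Those of different baselines do not commute, so a different construction is needed.

The closest earlier constructions that we know come from combinatorial geometry. Erd\H os, Hickerson and Pach \cite{EHP}, and later Swanepoel and Valtr \cite{SV}, found sets on a sphere in which a prescribed distance occurs a superlinear number of times. They take many rotated copies of a smaller set, with angles adapted to that set, and we borrow this idea. To treat all baselines at once, we combine the rotations about an axis with a reflection and change the axis at each step. We have not found in the literature a non-uniqueness theorem for TDOA or cross-correlations that applies to finite source sets and to every array.

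\subsection{Multiple source location problem and second-order data}
A \emph{configuration} is a finitely supported function $\mu\ge0$ on $\R^d\setminus\{a_1,\dots,a_m\}$, where $\mu(x)$ is the power of the source at $x$. A set is identified with its indicator function. The sources emit centred, stationary, mutually uncorrelated signals with spectra $\mu(x)S(\omega)$, and $S$ is known. The receivers are omnidirectional and the medium is homogeneous and isotropic. Thus the signal from $x$ reaches receiver $j$ through a filter whose frequency response has the form $G(r_j(x),\omega)$. The received signals have finite power, and any additive noise is independent of the sources and has a fixed, known law.

Apart from the noise and the factor $S(\omega)$, the cross-spectrum of receivers $i$ and $j$ is
\begin{equation}\label{eq:C}
C_{ij}(\omega)=\sum_x\mu(x)\,G(r_i(x),\omega)\,\overline{G(r_j(x),\omega)} .
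\end{equation}
In three-dimensional free space, $G(r,\omega)=e^{\ii\omega r}/(4\pi r)$, and the peaks of the cross-correlation lie at the delays (\ref{eq:list}). Both (\ref{eq:list}) and (\ref{eq:C}) depend on a source only through
\[
\pi_{ij}(x)=(r_i(x),r_j(x)).
\]
\begin{definition}
Two configurations are \emph{pair-equivalent} if, for all $i<j$, they have the same total power on each fibre of $\pi_{ij}$.
\end{definition}
For sets $X$ and $Y$, this means that for each pair $i<j$ there is a bijection from $X$ to $Y$ preserving both $r_i$ and $r_j$. The bijection may depend on the pair.

\subsection{The main contribution of this paper}
\noindent i. For $d\ge3$ and every finite array, every nonempty open set contains two disjoint, nonempty, pair-equivalent sets (Theorem \ref{thm:ghost}). Their size is bounded by a tower of twos of height $O(\log m)$. They come from finite sets on which every $\pi_{ij}$ takes few values (Theorem \ref{thm:compress}).

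\medskip\noindent ii. If only the pairs containing a reference receiver are used, as in \cite{WZWR}, then ghosts in $\R^3$ exist with all sources arbitrarily far apart. Ghosts also exist in the far field with all pairs (Theorem \ref{thm:sphere}).

\medskip\noindent iii. In the plane, for the wave equation or under power-law absorption, the cross-spectra identify all configurations exactly when the receivers are not collinear (Theorem \ref{thm:plane}). In an absorbing medium in space, third-order spectra at four non-coplanar receivers identify independent white sources with nonzero third cumulants (Theorem \ref{thm:third}).

\medskip\noindent iv. For every array in space there are grids on which every dictionary built from receiver pairs has rank at most a prescribed small fraction of the number of grid points (Corollary \ref{cor:sparse}).

\medskip
Section 2 proves i and ii, Section 3 proves iii, and Section 4 proves iv. The negative results concern recovery of all configurations. They make no claim about a typical configuration.

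\subsection{Some symbols}
Throughout, $m\ge2$ and $M=\binom m2$. We write $|\cdot|$ for the Euclidean norm of a vector and for the cardinality of a set, and $\|\cdot\|$ for the operator norm. A fibre of a map is a nonempty preimage of a point. For sets $F,\Gamma$ of matrices and a vector $v$, put $F\Gamma=\{fg:f\in F,\ g\in\Gamma\}$ and $\Gamma v=\{gv:g\in\Gamma\}$. The tower of height $h$ is defined by $T(0)=1$ and $T(h+1)=2^{T(h)}$.

\section{The ambiguity of every finite array in space}
We begin with the case of three receivers.
\begin{example}
Let $a_1=(0,0,0)$, $a_2=(1,0,0)$ and $a_3=(0,1,0)$. Each triple in $\{3,4\}^3$ is the vector $(r_1^2,r_2^2,r_3^2)$ of exactly one point with $x_3>0$, namely
\[
x_1=\tfrac12(r_1^2-r_2^2+1),\qquad x_2=\tfrac12(r_1^2-r_3^2+1),\qquad x_3=(r_1^2-x_1^2-x_2^2)^{1/2}.
\]
The four points whose triples have even sum are pair-equivalent to the other four.
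\end{example}
Here the distances can be varied independently. With more receivers they satisfy $m-3$ relations, and these are nonlinear unless the array is coplanar. We therefore keep one source fixed and move the array. We construct many congruent copies of the array in which each baseline occupies only a few positions. Seen from these copies, the fixed source gives many points with few pairs of distances.

\subsection{Sets of rotations with few images}
The first lemma is the standard growth argument for F\o lner sets in an abelian group.
\begin{lemma}\label{lem:folner}
Let $s\ge1$ be an integer, and let $P$ be a set of at most $s$ elements of an abelian group. There is a nonempty subset $B$ of the group with
\[
|B|\le5^{s^2}\qquad\text{and}\qquad|B\cup(B+P)|\le\tfrac32|B| .
\]
\end{lemma}
\begin{proof}
Put $B_0=\{0\}$ and $B_{n+1}=B_n\cup(B_n+P)$. Each element of $B_n$ is a sum that uses each element of $P$ at most $n$ times. Hence, for $n\le4s^2$,
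\[
|B_n|\le(4s^2+1)^s\le5^{s^2}.
\]
If $|B_{n+1}|>\frac32|B_n|$ held for all $n<4s^2$, we would get $|B_{4s^2}|>(3/2)^{4s^2}>5^{s^2}$. So one of these sets $B_n$ has both properties.
\end{proof}

The next lemma gains a fixed factor for any number of vectors at the same time.
\begin{lemma}\label{lem:step}
Let $\nu\in\R^3$ be a unit vector, and let $W\subset\R^3$ have at most $s$ elements. There is a nonempty set $F\subset O(3)$ of matrices fixing $\nu$, exactly half of which have determinant $1$, such that
\[
|F|\le2\cdot5^{s^2}\qquad\text{and}\qquad|Fw|\le\tfrac34|F|\quad\text{for every }w\in W .
\]
\end{lemma}
\begin{proof}
Let $\sigma$ be the reflection in a plane through $0$ and $\nu$. The vectors $w$ and $\sigma w$ have the same length and the same component along $\nu$. So there is a rotation $\rho_w$ about $\nu$ with $\sigma w=\rho_ww$.

The rotations about $\nu$ form an abelian group. Apply Lemma \ref{lem:folner} in this group to $P=\{\rho_w:w\in W\}$, and put $F=B\cup B\sigma$. The two parts have opposite determinants, so $|F|=2|B|$. Moreover $Fw=(B\cup B\rho_w)w$, and therefore $|Fw|\le\frac32|B|=\frac34|F|$.
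\end{proof}

If the axis is changed at each step, these gains multiply. Define
\[
N_0=1,\qquad N_{l+1}=2N_l\,5^{(MN_l)^2}.
\]
\begin{proposition}\label{prop:rot}
Let $V\subset\R^3$ be a nonempty set of at most $M$ nonzero vectors, and let $k\ge1$ and $\eta>0$. There is a nonempty set $\Gamma\subset SO(3)$ with $|\Gamma|\le N_k$ such that, for every $v\in V$,
\begin{enumerate}
\item[(a)] $|\Gamma v|\le2(3/4)^k|\Gamma|$;
\item[(b)] if $R,R'\in\Gamma$ and $Rv=R'v$, then $\|R-R'\|\le\eta$.
\end{enumerate}
\end{proposition}
\begin{proof}
Fix a unit vector $\nu$ that is parallel to no vector of $V$. Put $c=\min_{v\in V}\sin\angle(\nu,v)>0$ and $\delta=c\eta/(4k)$. We construct sets $\Gamma_l\subset O(3)$ with
\begin{equation}\label{eq:ind}
|\Gamma_l|\le N_l,\qquad|\Gamma_lv|\le(3/4)^l|\Gamma_l|\quad(v\in V),\qquad|g\nu-\nu|\le2l\delta\quad(g\in\Gamma_l),
\end{equation}
starting from $\Gamma_0=\{I\}$.

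Suppose that $\Gamma_l$ is given. For distinct $g,g'\in\Gamma_l$, the vectors fixed by $g'g^{-1}$ form a proper subspace. We can therefore choose a unit vector $\nu_l$ with $|\nu_l-\nu|\le\delta$ that is fixed by none of these finitely many matrices. Apply Lemma \ref{lem:step} to $\nu_l$ and $W=\bigcup_{v\in V}\Gamma_lv$, with $s=MN_l$. Call the resulting set $F_l$, and put $\Gamma_{l+1}=F_l\Gamma_l$.

If $fg=f'g'$ with $f,f'\in F_l$ and $g,g'\in\Gamma_l$, then $g'g^{-1}=f'^{-1}f$ fixes $\nu_l$. Hence $g=g'$ and $f=f'$. It follows that
\[
|\Gamma_{l+1}|=|F_l|\,|\Gamma_l|\le N_{l+1},
\]
and that exactly half of $\Gamma_{l+1}$ has determinant $1$. For $v\in V$ we have
\[
|\Gamma_{l+1}v|\le\sum_{w\in\Gamma_lv}|F_lw|\le\tfrac34|F_l|\,|\Gamma_lv|\le(3/4)^{l+1}|\Gamma_{l+1}| .
\]
Each $f\in F_l$ fixes $\nu_l$, so $|f\nu-\nu|\le2\delta$. Thus $|fg\nu-\nu|\le|g\nu-\nu|+|f\nu-\nu|\le2(l+1)\delta$. This proves (\ref{eq:ind}) for $l+1$.

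Let $\Gamma=\Gamma_k\cap SO(3)$. Then $|\Gamma|=|\Gamma_k|/2$, and (a) follows. If $Rv=R'v$, then $h=R^{-1}R'$ is a rotation about $v$ through some angle $\theta$. We have $\|h-I\|=2|\sin(\theta/2)|$ and $|h\nu-\nu|=2|\sin(\theta/2)|\sin\angle(\nu,v)$. Therefore
\[
c\|R-R'\|=c\|h-I\|\le|h\nu-\nu|=|R'\nu-R\nu|\le4k\delta=c\eta,
\]
which is (b).
\end{proof}

\begin{remark}
Let $V$ be a finite subset of the unit sphere. By (a), the number of rotations carrying $V$ into the set $\bigcup_{v\in V}\Gamma v$ can be made to exceed any given multiple of the size of that set. For $|V|=2$ this is the superlinear growth found in \cite{EHP}, for which \cite{SV} gives a better rate.
\end{remark}

\subsection{The construction of ghost sources}
\begin{theorem}\label{thm:compress}
For $m\ge2$ and $0<\varepsilon<1$ there is a number $N(m,\varepsilon)$, at most a tower of height $O(\log(m/\varepsilon))$, with the following property. For every $d\ge3$, every array of $m$ receivers in $\R^d$ and every nonempty open set $U\subset\R^d$, there is a nonempty set $Z\subset U\setminus\{a_1,\dots,a_m\}$ with $|Z|\le N(m,\varepsilon)$ and
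\begin{equation}\label{eq:compress}
\sum_{i<j}|\pi_{ij}(Z)|\le\varepsilon|Z| .
\end{equation}
\end{theorem}
\begin{proof}
\emph{Step 1: reduction to $d=3$.} Remove the receivers from $U$. Choose a three-dimensional affine subspace $E$ that meets $U$ and contains a direction orthogonal to no difference $a_j-a_i$. The orthogonal projections $\bar a_j$ of the receivers onto $E$ are then distinct. On $E$ we have $r_j(x)^2=|x-\bar a_j|^2+|a_j-\bar a_j|^2$, so the two arrays define the same fibres there. We may thus assume $d=3$.

After a translation, $U$ contains the ball $\{|x|<2\varrho\}$ for some $0<\varrho\le1$. Put
\[
\ell=\varrho/5,\qquad\eta=\ell/\max(1,|a_1|,\dots,|a_m|),
\]
and let $k$ be the least positive integer with
\begin{equation}\label{eq:k}
3\cdot2^{12}M(3/4)^k\le\varepsilon .
\end{equation}

\emph{Step 2: copies of the array.} Let $\Gamma$ be given by Proposition \ref{prop:rot} for $V=\{a_j-a_i:i<j\}$. Apply Lemma \ref{lem:folner} in the group $\R^3$ to $P=\{Ra_j:R\in\Gamma,\ 1\le j\le m\}$, with $s=mN_k$, to obtain $B$. Let $\mathcal G$ be the set of rigid motions
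\[
g(x)=Rx+t,\qquad R\in\Gamma,\ t\in B .
\]
Then $|\mathcal G|=|\Gamma|\,|B|$. Write $e_{ij}(g)=(g(a_i),g(a_j))$ for the position of a baseline. It is determined by
\[
g(a_j)-g(a_i)\in\Gamma(a_j-a_i)\qquad\text{and}\qquad g(a_i)\in B+P .
\]
Consequently
\begin{equation}\label{eq:edges}
|e_{ij}(\mathcal G)|\le2(3/4)^k|\Gamma|\cdot\tfrac32|B|=3(3/4)^k|\mathcal G| .
\end{equation}

\emph{Step 3: copies that are close together.} Suppose that $e_{ij}(g)=e_{ij}(g')$. Then $R(a_j-a_i)=R'(a_j-a_i)$, so $\|R-R'\|\le\eta\le\ell$ by Proposition \ref{prop:rot}(b). Also $|t-t'|=|(R-R')a_i|\le\ell$.

Regard $(R,t)$ as a point of $\R^{12}$, and tile $\R^{12}$ by a grid of half-open cubes $Q$ of side $\ell$. On a fibre of $e_{ij}$ in $\mathcal G$ each coordinate varies by at most $\ell$, so the fibre meets at most $2^{12}$ cubes. By (\ref{eq:k}) and (\ref{eq:edges}),
\[
\sum_Q\sum_{i<j}|e_{ij}(\mathcal G\cap Q)|\le2^{12}\sum_{i<j}|e_{ij}(\mathcal G)|\le\varepsilon\sum_Q|\mathcal G\cap Q| .
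\]
Hence some nonempty set $\mathcal H=\mathcal G\cap Q$ satisfies $\sum_{i<j}|e_{ij}(\mathcal H)|\le\varepsilon|\mathcal H|$.

\emph{Step 4: the sources.} Fix $g_0\in\mathcal H$. Two distinct rigid motions agree at most on a proper affine subspace. We can therefore choose $x_0$ with $|x_0|<\varrho$ such that the points
\[
z_g=g^{-1}(g_0(x_0)),\qquad g\in\mathcal H,
\]
are distinct. Let $Z$ be the set of these points. Since $g$ and $g_0$ lie in the same cube,
\[
|z_g-x_0|=|g_0(x_0)-g(x_0)|\le3\ell|x_0|+\sqrt3\,\ell\le\varrho ,
\]
and so $Z\subset U$. Moreover $r_j(z_g)=|g_0(x_0)-g(a_j)|$. Thus $\pi_{ij}(z_g)$ is a function of $e_{ij}(g)$, and (\ref{eq:compress}) follows from Step 3.

\emph{Step 5: the size.} We may take $N(m,\varepsilon)=N_k5^{(mN_k)^2}$. The numbers $s_l=m^2N_l\ge4$ satisfy $s_{l+1}\le2^{3s_l^2}$, and likewise $N(m,\varepsilon)\le2^{3s_k^2}$. Since $3s^2\le2^{2^s}$, each of these $k+1$ steps adds at most three to the height of the tower. Finally, $s_0=m^2$ and $k=O(\log(m/\varepsilon))$.
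\end{proof}

A counting argument now gives ghosts in which all sources have the same power.
\begin{lemma}\label{lem:pigeon}
Let $Z$ be a set of $n\ge1$ points, and let $\psi_1,\dots,\psi_M$ be maps on $Z$ with $\sum_e|\psi_e(Z)|\le n/(16M)$. Call two subsets of $Z$ equivalent if they have equally many points in each fibre of each $\psi_e$. Then there are at most $2^{3n/4}$ equivalence classes. In particular, there are two disjoint, nonempty, equivalent subsets, and they have the same size.
\end{lemma}
\begin{proof}
Let $n_1,\dots,n_r$ be the sizes of all the fibres. Then $r\le n/(16M)$ and $\sum_ln_l=Mn$. For $t\ge0$ we have $2^{t/(2M)}\ge1+t/(4M)$, and hence $t+1\le4M\cdot2^{t/(2M)}$. The number of classes is therefore at most
\[
\prod_{l=1}^r(n_l+1)\le(4M)^r\,2^{n/2}\le2^{4Mr+n/2}\le2^{3n/4}.
\]
So two distinct subsets are equivalent. They have the same size, and we remove their intersection from both.
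\end{proof}

Put $K_0(m)=N(m,1/(16M))$. This is at most a tower of height $O(\log m)$.
\begin{theorem}\label{thm:ghost}
Let $d\ge3$. For every array of $m$ receivers in $\R^d$ and every nonempty open set $U\subset\R^d$, there are disjoint pair-equivalent sets $X,Y\subset U$ with $1\le|X|=|Y|\le K_0(m)$. In the model of Section 1.2, these sets have
\begin{enumerate}
\item[(a)] the same TDOA lists $L_{ij}$ for all $i,j$;
\item[(b)] the same cross-spectra $C_{ij}(\omega)$ for all $i,j$, all $\omega$ and every response $G$;
\item[(c)] the same joint law of all the recorded signals, if the sources are independent and Gaussian.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Theorem \ref{thm:compress} with $\varepsilon=1/(16M)$, and then apply Lemma \ref{lem:pigeon} to the maps $\pi_{ij}$. This gives $X$ and $Y$. For every function $\varphi$ and all $i,j$, pair-equivalence implies
\begin{equation}\label{eq:phi}
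\sum_{x\in X}\varphi(r_i(x),r_j(x))=\sum_{y\in Y}\varphi(r_i(y),r_j(y)) .
\end{equation}
The case $i=j$ follows by using any pair that contains $i$. This proves (a) and (b). In (c), the noiseless recording is a centred Gaussian vector process. Its law is determined by its covariance, which is the same for $X$ and $Y$ by (b). Adding independent noise of a fixed law preserves the equality of the laws.
\end{proof}

By (c), no test distinguishes $X$ from $Y$ better than a coin toss, whatever the bandwidth and the length of the recording. Identity (\ref{eq:phi}) also covers active imaging. The two sets have the same bistatic ranges $r_i+r_j$. As point scatterers, they have the same multistatic Born data $\sum_xG(r_i(x),\omega)G(r_j(x),\omega)$ at all frequencies.

\begin{remark}
The size of the ghosts has to grow with $m$, by the covering argument used in \cite{JiLiu,JZ}. Suppose that no ten receivers in $\R^3$ lie on a quadric. Let $X\ne Y$ be sets of $K$ points with the same lists $L_{j1}$, and take $x\in X\setminus Y$. For each $j\ge2$ there is $y\in Y$ with $r_j(x)-r_j(y)=r_1(x)-r_1(y)$. The receivers assigned to one $y$ lie on a quadric through $a_1$, so $m-1\le8K$. Thus the least number of receivers whose TDOA lists identify all sets of at most $K$ sources in $\R^3$ is finite for each $K$. By Theorem \ref{thm:ghost}, it tends to infinity with $K$.
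\end{remark}

\subsection{Separated sources and coplanar arrays}
The points in Theorem \ref{thm:ghost} may be very close to one another. With a single reference receiver, a minimum separation between sources does not restore uniqueness in the whole space.
\begin{theorem}\label{thm:sphere}
For every array of $m$ receivers in $\R^3$ and every nonempty open subset $\Omega$ of the unit sphere, there are disjoint sets $X,Y\subset\Omega$ with $1\le|X|=|Y|\le K_0(m)$ and the following properties.
\begin{enumerate}
\item[(a)] For all $i<j$, the far-field delays $\langle z,a_j-a_i\rangle$ form the same multiset on $X$ and on $Y$.
\item[(b)] For every $t>0$ and every $j$, there is a bijection from $a_1+tX$ to $a_1+tY$ that preserves $r_1$ and $r_j$.
\end{enumerate}
In particular, for every $\Delta>0$ there are two disjoint sets with the same lists $L_{j1}$ and the same cross-spectra $C_{j1}$ for all $j$, such that any two points of their union are more than $\Delta$ apart.
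\end{theorem}
\begin{proof}
Choose a unit vector $u_0$ and $\varrho>0$ such that $\Omega$ contains all unit vectors within $2\varrho$ of $u_0$. Take $k$ from (\ref{eq:k}) with $\varepsilon=1/(16M)$. Apply Proposition \ref{prop:rot} to the vectors $v_{ij}=a_j-a_i$ with $\eta=\varrho/3$.

Tile $\R^9$ by half-open cubes of side $\eta$. Each fibre of $R\mapsto Rv_{ij}$ in $\Gamma$ meets at most $2^9$ cubes. Averaging as in Step 3 above, we find a nonempty subset $\mathcal H\subset\Gamma$ lying in one cube with
\[
\sum_{i<j}|\mathcal Hv_{ij}|\le2^{10}M(3/4)^k|\mathcal H|\le|\mathcal H|/(16M).
\]
Fix $R_0\in\mathcal H$. Choose a unit vector $u$ with $|u-u_0|<\varrho$ such that the points $z_R=R^{-1}R_0u$, $R\in\mathcal H$, are distinct. They lie in $\Omega$, because $|z_R-u|\le\|R_0-R\|\le3\eta=\varrho$.

The number $\langle z_R,v_{ij}\rangle=\langle R_0u,Rv_{ij}\rangle$ depends only on $Rv_{ij}$. So Lemma \ref{lem:pigeon}, applied to the maps $z\mapsto\langle z,v_{ij}\rangle$, gives $X$ and $Y$ satisfying (a). For a unit vector $z$,
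\[
r_1(a_1+tz)=t,\qquad r_j(a_1+tz)^2=t^2-2t\langle z,v_{1j}\rangle+|v_{1j}|^2 .
\]
Hence (b) follows from (a). For the last statement, take $t$ large.
\end{proof}

For coplanar arrays a change of variables reduces the problem to discrete tomography. The cube construction and a lattice count of the kind used in \cite{AL} then give much smaller ghosts. We place all sources on one side of the array, to exclude mirror images.
\begin{proposition}\label{prop:coplanar}
Let the receivers lie in the plane $x_3=0$ of $\R^3$, and let $U$ be a nonempty open subset of $\{x_3>0\}$. Then $U$ contains two disjoint pair-equivalent sets of $2^{M-1}$ points each. If the array is the square grid $\{0,\dots,n-1\}^2\times\{0\}$, so that $m=n^2$, then there are two nonzero pair-equivalent configurations with disjoint supports in $U$ and at most $216m^8$ sources in total, possibly of unequal powers.
\end{proposition}
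\begin{proof}
The map $\Lambda(x)=(x_1,x_2,|x|^2)$ is a homeomorphism from the upper half-space onto an open subset of $\R^3$. With $u=\Lambda(x)$ and $a_j$ regarded as a planar vector,
\[
r_j(x)^2=u_3-2\langle a_j,(u_1,u_2)\rangle+|a_j|^2 .
\]
Let $b_{ij}$ be $a_j-a_i$ turned through a right angle, and put $w_{ij}=(b_{ij},2\langle a_i,b_{ij}\rangle)\ne0$. Translating $u$ along $w_{ij}$ preserves $\pi_{ij}$.

Take $u\in\Lambda(U)$. For small generic numbers $t_{ij}$, the $2^M$ points $u+\sum_{i<j}\epsilon_{ij}t_{ij}w_{ij}$, with $\epsilon_{ij}\in\{0,1\}$, are distinct and lie in $\Lambda(U)$. Divide them according to the parity of $\sum\epsilon_{ij}$. Changing $\epsilon_{ij}$ gives the required bijection for the pair $i<j$.

For the grid, $w_{ij}$ is an integer vector with entries bounded in absolute value by $n$, $n$ and $4n^2$. Let $L=6n^5$ and $Q=\{1,\dots,L\}^2\times\{1,\dots,nL\}$, so that $|Q|=216m^8$. Every line parallel to $w_{ij}$ that meets $Q$ contains a point $u\in Q$ with $u+w_{ij}\notin Q$. There are at most $6n|Q|/L=|Q|/n^4$ such points. As $M<n^4$, there is a nonzero real function on $Q$ whose sum on each of these lines is zero. Shrink and translate $Q$ into $\Lambda(U)$, and take the positive and negative parts of this function.
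\end{proof}

\section{The recovery condition in the plane and for third-order data}
Theorem \ref{thm:ghost} assumes $d\ge3$ and concerns pairs of receivers. In this section we show that neither restriction can be dropped in general. We use the two responses
\begin{align}
G(r,\omega)&=H_0^{(1)}(\omega r),\label{eq:hankel}\\
G(r,\omega)&=r^{-1}\exp(\ii\omega r-\alpha\omega^\gamma r),\qquad\alpha,\gamma>0,\label{eq:absorb}
\end{align}
for $\omega>0$. Up to constant factors, the first is the outgoing Green function of the two-dimensional wave equation. The second describes spherical spreading with known power-law absorption and no dispersion.

\begin{lemma}\label{lem:reflect}
Let $a_1,\dots,a_{d+1}\in\R^d$ be affinely independent, and let $\xi$ be a finitely supported function on $\R^d$. Suppose that, for every $j$, the sum of $\xi$ over each fibre of $x\mapsto(r_i(x))_{i\ne j}$ is zero. Then $\xi=0$.
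\end{lemma}
\begin{proof}
Let $\sigma_j$ be the reflection in the hyperplane through the receivers other than $a_j$. If two distinct points have the same distances to these receivers, then this hyperplane is their perpendicular bisector. So the fibre of $x$ is $\{x,\sigma_jx\}$, and $\xi(x)\ne0$ implies $\xi(\sigma_jx)\ne0$. The support of $\xi$ is thus invariant under every $\sigma_j$. If it were nonempty, its centroid would lie on all $d+1$ facet hyperplanes of a simplex, which is impossible.
\end{proof}

We shall use the following fact. If a finite sum $\sum_\tau c_\tau e^{\ii\omega\tau}$ over distinct real $\tau$ tends to zero as $\omega\to\infty$, then every $c_\tau$ is zero. To see this, multiply by $e^{-\ii\omega\tau}$ and average over long intervals.

\begin{lemma}\label{lem:exp}
Let $\gamma>0$. The functions $\exp(\ii\omega\tau-\beta\omega^\gamma)$, indexed by $(\tau,\beta)\in\R^2$, are linearly independent on $(0,\infty)$.
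\end{lemma}
\begin{proof}
In a nontrivial finite relation, let $\beta_0$ be the least $\beta$ that occurs with a nonzero coefficient. Multiply by $\exp(\beta_0\omega^\gamma)$ and let $\omega\to\infty$. The terms with $\beta=\beta_0$ contradict the fact above.
\end{proof}

\begin{lemma}\label{lem:indep}
Let $G$ be given by (\ref{eq:hankel}) or (\ref{eq:absorb}). The functions $\omega\mapsto G(r,\omega)\overline{G(s,\omega)}$, indexed by the ordered pairs $(r,s)\in(0,\infty)^2$, are linearly independent on every nonempty open interval in $(0,\infty)$.
\end{lemma}
\begin{proof}
The functions are real analytic, so a relation on an interval holds on all of $(0,\infty)$. For (\ref{eq:absorb}), apply Lemma \ref{lem:exp} with $\tau=r-s$ and $\beta=\alpha(r+s)$.

For (\ref{eq:hankel}) we use Hankel's asymptotic expansion \cite[10.17.1 and 10.17.5]{DLMF}. As $z\to+\infty$,
\[
H_0^{(1)}(z)\sim\sqrt{\frac2{\pi z}}\,e^{\ii(z-\pi/4)}\sum_{n\ge0}(-\ii)^nb_nz^{-n},\qquad b_n=\binom{2n}n^2\frac{n!}{32^n}.
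\]
Multiplying two such expansions gives
\[
G(r,\omega)\overline{G(s,\omega)}\sim\frac{2e^{\ii\omega(r-s)}}{\pi\omega\sqrt{rs}}\sum_{n\ge0}(-\ii)^nP_n(r,s)\,\omega^{-n},\qquad
P_n(r,s)=\sum_{l=0}^n\frac{(-1)^lb_{n-l}b_l}{r^{n-l}s^l}.
\]
Consider a finite relation with coefficients $c_{r,s}$. By induction on $n$, using the fact above at each order of the expansion,
\begin{equation}\label{eq:Pn}
\sum_{r-s=\tau}\frac{c_{r,s}}{\sqrt{rs}}\,P_n(r,s)=0\qquad\text{for every $\tau$ and every }n\ge0 .
\end{equation}
Vandermonde's identity gives $\binom{2l}l\binom{2n-2l}{n-l}\le\binom{2n}n$, so $b_lb_{n-l}\le b_n/\binom nl$. For $n\ge8$,
\[
\sum_{l=1}^{n-1}\binom nl^{-1}\le\frac2n+(n-3)\binom n2^{-1}\le\frac12 .
\]
For even $n$, the two end terms of $P_n$ add up to $b_n(r^{-n}+s^{-n})$. Hence, for even $n\ge8$,
\[
\tfrac12\min(r,s)^{-n}\le P_n(r,s)/b_n\le\tfrac52\min(r,s)^{-n}.
\]
When $r-s$ is fixed, distinct pairs have distinct values of $\min(r,s)$. If some coefficient in (\ref{eq:Pn}) were nonzero, the nonzero term with the least $\min(r,s)$ would dominate all the others for large even $n$. So all coefficients vanish.
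\end{proof}

\begin{theorem}\label{thm:plane}
Let the sources and receivers lie in $\R^2$, and let $G$ be given by (\ref{eq:hankel}) or (\ref{eq:absorb}). Let $I\subset(0,\infty)$ be a nonempty open interval on which $S>0$. The cross-spectra (\ref{eq:C}) on $I$ determine every configuration, including its powers, if and only if the receivers are not collinear. In particular, three receivers suffice for any finite number of sources.
\end{theorem}
\begin{proof}
A collinear array cannot distinguish a source from its mirror image. Otherwise, choose three non-collinear receivers. Let $\xi$ be the difference of two configurations with the same cross-spectra. By Lemma \ref{lem:indep}, $\xi$ sums to zero on each fibre of each $\pi_{ij}$. Lemma \ref{lem:reflect} with $d=2$ gives $\xi=0$.
\end{proof}

Higher-order cumulants are known to increase the number of sources that an array can handle \cite{DM}. Suppose that the sources are independent and white to third order, and that the source at $x$ has third cumulant $\kappa(x)\ne0$. Put $\kappa=0$ elsewhere. After the known noise term is removed, the cross-bispectra are
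\[
D_{ijk}(\omega,\omega')=\sum_x\kappa(x)\,G(r_i(x),\omega)\,G(r_j(x),\omega')\,\overline{G(r_k(x),\omega+\omega')} .
\]
\begin{theorem}\label{thm:third}
Let $G$ be given by (\ref{eq:absorb}), and take four non-coplanar receivers in $\R^3$. The functions $D_{ijk}$, $i<j<k$, on any nonempty open subset of $(0,\infty)^2$ determine every finitely supported function $\kappa$ on $\R^3\setminus\{a_1,\dots,a_4\}$.
\end{theorem}
\begin{proof}
Let $\xi$ be the difference of two such functions with the same data. By analyticity, its bispectra vanish on $(0,\infty)^2$. Fix $i<j<k$ and put $\omega'=\lambda\omega$ with $\lambda>0$. A point at distances $(r,s,t)$ from these three receivers contributes its weight times $(rst)^{-1}\exp(\ii\omega\tau-\beta\omega^\gamma)$, where
\[
\tau=(r-t)+\lambda(s-t),\qquad\beta=\alpha\bigl(r+\lambda^\gamma s+(1+\lambda)^\gamma t\bigr).
\]
Two distinct triples that differ by a multiple of $(1,1,1)$ have different values of $\beta$. Any other two distinct triples have different values of $\tau$ for all but at most one $\lambda$. We can thus choose $\lambda$ so that the finitely many triples that occur give distinct pairs $(\tau,\beta)$. By Lemma \ref{lem:exp}, $\xi$ sums to zero on each fibre of $(r_i,r_j,r_k)$. Lemma \ref{lem:reflect} with $d=3$ gives $\xi=0$.
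\end{proof}

\section{Sparse model for multiple source location in space}
A sparse method selects a finite grid $Z$, forms a matrix $A$ with one column for each grid point, and looks for a sparse solution of $A\mu=b$. Call $A$ a \emph{pair dictionary} if each of its rows has the form
\[
\bigl(\varphi(r_i(z),r_j(z))\bigr)_{z\in Z}
\]
for some $i,j$ and some function $\varphi$. There is no limit on the number of rows. Powers of the delays, as in \cite{WZWR}, and samples of (\ref{eq:C}) are both of this form.

The penalty of \cite{WZWR} is $\|\mu\|_{h_{p,q}}=\sum_z\log(1+|\mu(z)|^q/p)$, with $p>0$ and $0<q\le1$. Their recovery condition of order $K$ requires
\begin{equation}\label{eq:nsp}
\|v_J\|_{h_{p,q}}<\|v_{Z\setminus J}\|_{h_{p,q}}\qquad\text{for all }v\in\ker A\setminus\{0\}\text{ and all }|J|\le K ,
\end{equation}
where $v_J$ is the restriction of $v$ to $J\subset Z$.

\begin{corollary}\label{cor:sparse}
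Let $d\ge3$ and $0<\varepsilon\le1/(16M)$. For every array of $m$ receivers, every nonempty open set contains a nonempty grid $Z$ of at most $N(m,\varepsilon)$ points on which every pair dictionary $A$ has the following properties.
\begin{enumerate}
\item[(a)] The rank of $A$ is at most $\varepsilon|Z|$.
\item[(b)] Unit sources at all points of $Z$ give the same data as some configuration with at most $\varepsilon|Z|$ sources.
\item[(c)] All but at most a fraction $2^{-|Z|/4}$ of the vectors in $\{0,1\}^Z$ share their data with another such vector having the same number of ones.
\item[(d)] Condition (\ref{eq:nsp}) fails at some order $K\le|Z|/2$, for all $p$ and $q$, on a kernel vector with entries in $\{0,\pm1\}$.
\end{enumerate}
\end{corollary}
\begin{proof}
Take $Z$ from Theorem \ref{thm:compress}. Let $E$ be the matrix whose rows are the indicators of the fibres of all the maps $\pi_{ij}$ on $Z$. It has at most $\varepsilon|Z|$ rows, and each row of $A$ is a linear combination of them. This proves (a).

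The sum of the columns of $E$ lies in the cone that they generate. By Carath\'eodory's theorem for cones, it is a nonnegative combination of at most $\varepsilon|Z|$ columns. This proves (b).

By Lemma \ref{lem:pigeon}, at most $2^{3|Z|/4}$ subsets of $Z$ are alone in their class, which proves (c). For (d), take the disjoint sets $X,Y$ from that lemma and put $v=\mathbf 1_X-\mathbf 1_Y$ and $J=X$. Then $Av=0$, and the two sides of (\ref{eq:nsp}) are equal.
\end{proof}

Since $\varepsilon$ can be arbitrarily small, (b) shows that, when the powers are unknown, the cross-spectra of a fixed array do not determine the number of sources within any constant factor. The grids in the corollary depend on the array, so it does not rule out recovery on a particular prescribed grid. It does rule out any guarantee in space that holds for all off-grid source sets, whatever the penalty, the number of moments or the rule for moving the grid.

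\section{Conclusion}
Although the data grow as fast as the unknowns, no finite array in a homogeneous isotropic space of dimension at least three identifies all finite sets of uncorrelated sources from TDOA lists or cross-correlations. In the plane, for the responses (\ref{eq:hankel}) and (\ref{eq:absorb}) and a known common spectrum, three non-collinear receivers identify all of them.

Two problems remain. First, we do not know the size of the smallest ghost for a general array in space. Our tower bound is far larger than the bounds for coplanar arrays in Proposition \ref{prop:coplanar}, and far larger than any source count met in practice. Second, we have not settled the planar problem when only the lists (\ref{eq:list}) are available, which is the setting of the simulations in \cite{WZWR}. The proof of Theorem \ref{thm:ghost} needs rotations about different axes, while the proof of Theorem \ref{thm:plane} needs range information that a pure delay does not carry.

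\end{document}
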